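\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Exact convergence thresholds and best linear rates\\ of the inertial-relaxed cyclic projection method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the inertial-relaxed separator-projection method of Alves, Geremia and Marcavillaca when its separators come from projecting cyclically onto $m$ closed convex sets. Without relaxation, we prove that the method converges on every consistent problem if and only if the inertial parameter is smaller than $1/(1+2\cos(\pi/m))$. This threshold is $1$ for two sets, $1/2$ for three, and tends to the classical $1/3$. We also find the exact bound on the relaxation parameter, except when $m\geq 3$ and the inertia is within $O(1/m)$ of $1$. We then determine, up to absolute constants, the best worst-case asymptotic linear rate attainable with constant parameters. For problems with regularity constant $\kappa$, the number of sweeps per digit of accuracy is of order $\sqrt\kappa$ for two sets, $\sqrt\kappa+(\kappa^2/m)^{1/3}$ for $m\geq3$ affine sets, and $\kappa$ for $m\geq3$ convex sets. Thus inertia accelerates the cyclic Kaczmarz method, but only with parameters outside the previously known range, and it cannot accelerate cyclic projections onto three or more general convex sets.
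\end{abstract}

\section{Introduction}
\label{sec:int}

Let $\HH$ be a real Hilbert space with inner product $\inner{\cdot}{\cdot}$ and norm $\norm{\cdot}$. Consider the convex feasibility problem of finding
\begin{align}
\label{eq:cfp}
 p\in \Sol:=C_0\cap C_1\cap\dots\cap C_{m-1},
\end{align}
where $m\geq 2$, under the following assumptions:
\begin{itemize}
\item[(A1)] Each $C_j\subset\HH$ is closed and convex.
\item[(A2)] The set $\Sol$ is nonempty.
\end{itemize}
Indices of the sets are read modulo $m$, so that $C_k$ is defined for all $k\geq0$.

The classical way to solve \eqref{eq:cfp} is to project onto $C_0,C_1,\dots$ in turn. For hyperplanes this is the Kaczmarz method, and for halfspaces it is the relaxation method. It converges weakly for every relaxation parameter $\beta\in(0,2)$; see the survey \cite{BB}. Adding an inertial step before each projection gives
\begin{align}
\label{eq:method}
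 \widehat p^{\,k}=p^k+\alpha(p^k-p^{k-1}),\qquad
 p^{k+1}=\widehat p^{\,k}+\beta\big(P_{C_k}(\widehat p^{\,k})-\widehat p^{\,k}\big).
\end{align}

Iteration \eqref{eq:method} is an instance of the separator-projection framework that Alves, Geremia and Marcavillaca \cite{AGM} introduced to analyze inertial projective splitting. For constant parameters, their Theorem 2.3 gives weak convergence when
\begin{align}
\label{eq:old}
 \beta<\beta_\infty(\alpha):=\frac{2(1-\alpha)^2}{1-\alpha+2\alpha^2}.
\end{align}
The same curve appears for inertial proximal methods \cite{AEGM,AC}, and for $\beta=1$ it reduces to the condition $\alpha<1/3$ of Alvarez and Attouch \cite{AA}. The analysis in \cite{AGM} allows an arbitrary separator at each step, and the gain from inertia is assessed there only numerically. This leaves two questions about the oldest method that the framework contains. How much inertia does it tolerate, and how much speed can inertia give it?

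Our answer to the first question is the curve
\begin{align}
\label{eq:betam}
 \beta_m(\alpha):=\frac{2\big(1+\alpha^2-2\alpha\cos(\pi/m)\big)}{1+\alpha+2\alpha^2-2\alpha\cos(\pi/m)},
\end{align}
which decreases to $\beta_\infty(\alpha)$ as $m\to\infty$. By Theorems \ref{th:first} and \ref{th:second}, the condition $\beta<\beta_m(\alpha)$ is necessary for convergence on all problems, and it is sufficient whenever
\begin{align}
\label{eq:H}
 m=2\qquad\text{or}\qquad 3\alpha(1+\alpha)\leq m(1-\alpha)(2-\alpha).
\end{align}
This settles every pair $(\alpha,\beta)$ with $\beta\geq1$. In particular, the unrelaxed method converges on all problems if and only if
\begin{align}
\label{eq:threshold}
 \alpha<\frac{1}{1+2\cos(\pi/m)}.
\end{align}

For the second question, we call problem \eqref{eq:cfp} \emph{$\kappa$-regular} if
\begin{align}
\label{eq:reg}
 \dist(p,\Sol)^2\leq\frac{\kappa}{m}\sum_{j=0}^{m-1}\dist(p,C_j)^2\qquad\forall p\in\HH.
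\end{align}
For a linear system with normalized rows, the least such $\kappa$ is the squared scaled condition number of \cite{SV}. A \emph{sweep} consists of $m$ consecutive steps. Theorem \ref{th:rates} gives the following orders for the worst-case asymptotic number of sweeps per digit, under the best constant parameters. The upper and lower bounds match up to absolute constants.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc}
 & affine sets & convex sets\\ \hline
 $m=2$ & $\sqrt\kappa$ & $\sqrt\kappa$\\
 $m\geq3$ & $\sqrt\kappa+(\kappa^2/m)^{1/3}$ & $\kappa$\\
 $m\geq3$, parameters restricted by \eqref{eq:old} & $\kappa$ & $\kappa$
\end{tabular}
\end{center}
The last row includes $\alpha=0$. For three or more affine sets, inertia therefore gives a full square-root acceleration while $\kappa\leq m^2$, and the exponent changes to $2/3$ beyond that point.

These statements concern iteration \eqref{eq:method}. Square-root rates are known for other schemes, such as conjugate gradients over symmetric sweeps \cite{BE}, the accelerated randomized Kaczmarz method \cite{LW}, and momentum applied to the average of all squared distances \cite{ADLR}. For two subspaces, over-relaxation alone accelerates \cite{FG}; see also \cite{ZC}. Momentum after every single projection has mostly been studied under random sampling \cite{LR}, where it gives no acceleration on some least-squares problems \cite{KNJK}. We are not aware of earlier exact thresholds or matching rate bounds for the cyclic order.

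The proofs borrow several ideas. Comparing a subgradient with a delayed iterate is the multiplier technique of Zames and Falb \cite{ZF}, brought to optimization in \cite{LRP}. Here the delay is one sweep, and the main work is to find a multiplier that reaches the exact boundary. The auxiliary sequence $\{u^k\}$ below is standard for the heavy-ball method \cite{GFJ}. Equiangular lines are a familiar slow example for the Kaczmarz method \cite{OZ}. The periodic orbits in Lemma \ref{lm:noconv}(a) adapt the roots-of-unity cycles that Goujaud, Taylor and Dieuleveut \cite{GTD} constructed for the heavy-ball method on a single function; see also \cite{PT}.

\section{An inertial-relaxed cyclic projection method}
\label{sec:conv}

In this section we determine when \eqref{eq:method} converges. The convergence proof also covers proximal steps, so we state the algorithm in that form. Let $f_j:\HH\to[0,\infty]$ be lower semicontinuous convex functions with $C_j=\{p\mid f_j(p)=0\}$, again indexed modulo $m$.

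\medskip
\noindent
\fbox{\begin{minipage}{0.97\linewidth}
\begin{algorithm}
\label{alg}
{\bf An inertial-relaxed cyclic projection method for solving \eqref{eq:cfp}}
\end{algorithm}
\begin{itemize}
\item[{\bf(0)}] Take $p^{-1},p^0\in\HH$, $\alpha\in[0,1)$ and $\beta\in(0,2)$, and set $k\leftarrow0$.
\item[{\bf(1)}] Set $\widehat p^{\,k}=p^k+\alpha(p^k-p^{k-1})$.
\item[{\bf(2)}] Compute $y^k=\operatorname{prox}_{f_k}(\widehat p^{\,k})$ and set
\begin{align}
\label{eq:step}
 g^k=\widehat p^{\,k}-y^k,\qquad p^{k+1}=\widehat p^{\,k}-\beta g^k.
\end{align}
\item[{\bf(3)}] Set $k\leftarrow k+1$ and return to step 1.
\end{itemize}
\end{minipage}}

\medskip
\noindent{\bf Remarks.}
\begin{itemize}
\item[(i)] If $f_j$ is the indicator function of $C_j$, then Algorithm \ref{alg} is \eqref{eq:method}. Lemma \ref{lm:fejer} and Theorem \ref{th:first} hold for general $f_j$. In Theorem \ref{th:second} and Section \ref{sec:rates}, the $f_j$ are indicator functions.
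\item[(ii)] Since $g^k\in\partial f_k(y^k)$, the affine function $\varphi_k(p)=\inner{g^k}{p-y^k}$ is nonpositive on $\Sol$. When $g^k\neq0$, step 2 is the relaxed projection onto $\{\varphi_k\leq0\}$ used in \cite[Algorithm 1]{AGM}.
\end{itemize}

Throughout the paper we write
\begin{align}
\label{eq:QG}
 \eps:=1-\alpha,\qquad Q(z):=\Big(1-\frac1z\Big)\Big(1-\frac\alpha z\Big),\qquad G(z):=\beta-1-\frac{\beta}{Q(z)},
\end{align}
and, for $\omega\in(0,\pi]$,
\begin{align}
\label{eq:sB}
 s=s(\omega):=2\alpha(1-\cos\omega),\qquad B(\omega):=\frac{2(\eps^2+s)}{\eps+2\alpha^2+s}.
\end{align}
Note that $\beta_m(\alpha)=B(\pi/m)$. The first lemma describes the linear part of the algorithm.

\begin{lemma}
\label{lm:G}
The following hold:
\begin{itemize}
\item[\emph{(a)}] Let $z\in\C\setminus\{0,\alpha,1\}$. The complex sequences
\[
 p^k=-\beta z^{k-1}/Q(z),\qquad g^k=z^k,\qquad y^k=G(z)z^k
\]
satisfy both identities in \eqref{eq:step}, with $\widehat p^{\,k}$ as in step \emph{1}.
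\item[\emph{(b)}] For $\omega\in(0,\pi]$,
\begin{align}
\label{eq:Gcircle}
 G(e^{i\omega})=\frac{\beta}{B(\omega)}-1+i\,\frac{\beta(\eps+s)\cot(\omega/2)}{2(\eps^2+s)}.
\end{align}
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $p^{k+1}-\widehat p^{\,k}=Q(z)p^{k+1}=-\beta g^k$. Hence $\widehat p^{\,k}-g^k=p^{k+1}+(\beta-1)g^k=y^k$.

(b) Partial fractions give
\begin{align}
\label{eq:partial}
 G(z)=-1-\frac\beta\eps\Big(\frac1{z-1}-\frac{\alpha^2}{z-\alpha}\Big).
\end{align}
For $z=e^{i\omega}$ we have $1/(z-1)=-\frac12-\frac i2\cot(\omega/2)$ and $1/(z-\alpha)=(\bar z-\alpha)/(\eps^2+s)$. Now substitute $2\alpha^2(\cos\omega-\alpha)=2\alpha^2\eps-\alpha s$ and $2\alpha^2\sin\omega=\alpha s\cot(\omega/2)$.
\end{proof}

The next lemma replaces Fej\'er monotonicity. It uses the fact that steps $k$ and $k-m$ involve the same function. Define
\[
 h:=\frac\beta\eps,\qquad v^k:=p^k-p^{k-1},\qquad u^k:=p^k+\frac\alpha\eps v^k.
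\]
Then \eqref{eq:step} gives
\begin{align}
\label{eq:uv}
 v^{k+1}=\alpha v^k-\beta g^k,\qquad u^{k+1}=u^k-hg^k,\qquad y^k=u^k-\frac{\alpha^2}{\eps}v^k-g^k.
\end{align}

\begin{lemma}
\label{lm:fejer}
Let $\rho\in[0,1)$ and, for $k\geq m$, define
\begin{align}
\label{eq:ek}
 e^k:=y^k-\rho y^{k-m}-(1-\rho)\frac{u^k+u^{k+1}}2.
\end{align}
With $F_k:=f_k(y^k)$, we have, for all $p\in\Sol$ and $k\geq m$,
\begin{align}
\label{eq:fejer}
 \frac{1-\rho}{2h}\big(\norm{u^{k+1}-p}^2-\norm{u^k-p}^2\big)+F_k-\rho F_{k-m}\leq\inner{g^k}{e^k}.
\end{align}
\end{lemma}
\begin{proof}
Let $q=(1-\rho)p+\rho y^{k-m}$. Since $f_k=f_{k-m}$ is convex, $f_k(q)\leq\rho F_{k-m}$. The inclusion $g^k\in\partial f_k(y^k)$ then yields
\[
 F_k-\rho F_{k-m}\leq\inner{g^k}{y^k-q}
 =\inner{g^k}{e^k}+(1-\rho)\Big\langle g^k,\frac{u^k+u^{k+1}}2-p\Big\rangle.
\]
Substituting $g^k=(u^k-u^{k+1})/h$ in the last term gives \eqref{eq:fejer}.
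\end{proof}

\begin{theorem}[Convergence of Algorithm \ref{alg}]
\label{th:first}
Assume \eqref{eq:H} and $\beta<\beta_m(\alpha)$. Then the following hold:
\begin{itemize}
\item[\emph{(a)}] $\sum_k\norm{g^k}^2<\infty$ and $\sum_k f_k(y^k)<\infty$.
\item[\emph{(b)}] $\{p^k\}$ converges weakly to a point of $\Sol$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $K$ and $\rho$ be as in Lemma \ref{lm:trig} below. Since $\eps+2\alpha^2-\eps^2=\alpha(1+\alpha)$, definition \eqref{eq:sB} gives
\[
 \frac1{B(\omega)}-\frac1{\beta_m(\alpha)}=\frac{K(\cos\omega-\cos(\pi/m))}{2(\eps^2+s)}.
\]
Hence \eqref{eq:Gcircle} can be written as
\[
 G(e^{i\omega})=-\Big(1-\frac{\beta}{\beta_m(\alpha)}\Big)
 +\frac{\beta}{2(\eps^2+s)}\Big(K\big(\cos\omega-\cos\tfrac\pi m\big)+i(\eps+s)\cot\tfrac\omega2\Big).
\]
Multiplying by $1-\rho e^{-im\omega}$ and using Lemma \ref{lm:trig}, we obtain
\begin{align}
\label{eq:freq}
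 \re\big[(1-\rho z^{-m})G(z)\big]\leq-\delta,\qquad \delta:=(1-\rho)\Big(1-\frac\beta{\beta_m(\alpha)}\Big)>0,
\end{align}
for $z=e^{i\omega}$ with $0<\omega\leq\pi$. By conjugation, this holds for all $|z|=1$ with $z\neq1$.

From \eqref{eq:uv} and \eqref{eq:ek},
\[
 e^k=\frac{(1-\rho)h}{2}g^k-\rho h\sum_{j=1}^m g^{k-j}-(g^k-\rho g^{k-m})-\frac{\alpha^2}\eps(v^k-\rho v^{k-m}),
\]
and $v^k=\alpha^kv^0-\beta\sum_{j=1}^k\alpha^{j-1}g^{k-j}$. Therefore
\begin{align}
\label{eq:convol}
 e^k=\sum_{j=0}^k\gamma_jg^{k-j}+r^k\qquad\forall k\geq m,
\end{align}
where the $\gamma_j$ are real, $\sum_j|\gamma_j|<\infty$, and $r^k$ is a fixed multiple of $\alpha^{k-m}v^0$. By \eqref{eq:partial}, the symbol of this convolution is
\[
 \sum_{j\geq0}\gamma_jz^{-j}=(1-\rho z^{-m})G(z)+(1-\rho)h\Big(\frac12+\frac1{z-1}\Big).
\]
The last term is purely imaginary on the unit circle. So, by \eqref{eq:freq}, the symbol has real part at most $-\delta$ there. Parseval's identity, applied to $g^0,\dots,g^n$ extended by zeros, gives
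\[
 \sum_{k=0}^n\Big\langle g^k,\sum_{j=0}^k\gamma_jg^{k-j}\Big\rangle\leq-\delta\sum_{k=0}^n\norm{g^k}^2.
\]
Now fix $p\in\Sol$ and sum \eqref{eq:fejer} over $m\leq k\leq n$. Since $\{r^k\}$ is square summable, there is a constant $M$, independent of $n$, such that
\[
 (1-\rho)\sum_{k=0}^nF_k+\delta\sum_{k=0}^n\norm{g^k}^2\leq M+M\Big(\sum_{k=0}^n\norm{g^k}^2\Big)^{1/2}.
\]
This proves (a).

(b) By (a) and \eqref{eq:convol}, the sequence $\{e^k\}$ is square summable. Thus \eqref{eq:fejer} bounds $\norm{u^{k+1}-p}^2-\norm{u^k-p}^2$ from above by a summable sequence, and $\lim_k\norm{u^k-p}$ exists for each $p\in\Sol$. Moreover, \eqref{eq:uv} shows that $v^k$, $u^{k+1}-u^k$ and $y^k-u^k$ tend to zero.

Suppose that $u^{k_n}\rightharpoonup\bar u$. Given $j$, choose $k_n'\in[k_n,k_n+m)$ with $k_n'\equiv j\pmod m$. Then $y^{k_n'}\rightharpoonup\bar u$, so $f_j(\bar u)\leq\liminf_nF_{k_n'}=0$. Hence $\bar u\in\Sol$. By Lemma \ref{lm:opial}, $\{u^k\}$ converges weakly to a point of $\Sol$. So does $\{p^k\}$, because $v^k\to0$.
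\end{proof}

\begin{theorem}[Failure of convergence of Algorithm \ref{alg}]
\label{th:second}
Assume that $\beta\geq\beta_m(\alpha)$. In $\HH=\C\simeq\R^2$, consider the $m$ lines $C_j=ie^{i\pi j/m}\R$, which form a $2$-regular problem with $\Sol=\{0\}$. Then the following hold:
\begin{itemize}
\item[\emph{(a)}] There is an orbit with $|p^k|=ar^k$ for some $a>0$ and $r\geq1$.
\item[\emph{(b)}] There is a nonconvergent orbit with $p^{-1}=p^0$.
\end{itemize}
\end{theorem}
\begin{proof}
Regularity follows from $\sum_{j=0}^{m-1}\cos^2(t-\pi j/m)=m/2$ for all real $t$.

(a) By \eqref{eq:Gcircle}, $\re G(e^{i\pi/m})\geq0$, while $G(z)\to-1$ as $z\to\infty$. Hence $\re G(z)=0$ for some $z=re^{i\pi/m}$ with $r\geq1$. For this $z$, the sequences of Lemma \ref{lm:G}(a) satisfy $y^k\in C_k$ and $g^k\perp C_k$. So $y^k=P_{C_k}(\widehat p^{\,k})$, and they form an orbit.

(b) We have $\alpha>0$, because $\beta<2=\beta_m(0)$. Let $\Phi$ be the real-linear map on states $(p,v)\in\C\times\C$ that performs one step with $C_0$ and then multiplies by $\chi=e^{-i\pi/m}$. Up to a rotation, the state at time $k$ is $\Phi^k(p^0,v^0)$. A convergent orbit has $g^k\to0$, so its limit is $0$. The states with convergent orbits therefore form a $\Phi$-invariant real subspace $X$.

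Suppose that $X\supset\C\times\{0\}$. Then $X=\C\times V$ for a real subspace $V$. The second component of $\Phi(p,v)$ is $\chi(\alpha v-\beta\re(p+\alpha v))$, so invariance gives $\chi(\alpha V+\R)\subset V$. Thus $\chi,\chi^2\in V$, and $V=\C$. This contradicts (a).
\end{proof}

\noindent{\bf Remarks.}
\begin{itemize}
\item[(i)] The inequality $\beta_m(\alpha)>1$ is equivalent to \eqref{eq:threshold}. For $m\geq3$ it forces $\alpha<1/2$, and then \eqref{eq:H} holds. So, for $\beta\geq1$, the condition $\beta<\beta_m(\alpha)$ is necessary and sufficient with no further hypothesis.
\item[(ii)] Condition \eqref{eq:H} holds whenever $\alpha\leq\max\{1/2,\,1-6/m\}$. Some such condition is needed: for $m\geq3$, Lemma \ref{lm:noconv}(a) shows that the admissible values of $\beta$ tend to zero as $\alpha\to1$, whereas $\beta_m(\alpha)$ does not. We do not determine the exact boundary where \eqref{eq:H} fails.
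\item[(iii)] If $\phi_j$ is convex with $L$-Lipschitz gradient, then $I-\nabla\phi_j/L$ is the proximity operator of a convex function with the same minimizers \cite[Theorem 18.15]{BC}. Hence, under \eqref{eq:H}, the incremental Nesterov iteration $p^{k+1}=\widehat p^{\,k}-t\nabla\phi_k(\widehat p^{\,k})$ with $0<t<2/L$ converges weakly for all such families with a common minimizer if and only if $tL<\beta_m(\alpha)$. For $\alpha=0.9$, this covers all $m\geq47$.
\end{itemize}

\section{The best linear rates of the inertial-relaxed cyclic projection method}
\label{sec:rates}

In this section $\HH$ is a Euclidean space of arbitrary finite dimension. For fixed $m$ and $\kappa\geq1$, define
\[
 \varrho^{\rm conv}(\alpha,\beta):=\sup\ \limsup_{k\to\infty}\ \dist(p^k,\Sol)^{1/k},
\]
where the supremum is over all $\kappa$-regular problems with $m$ sets and all starting pairs $(p^{-1},p^0)$. Define $\varrho^{\rm aff}\leq\varrho^{\rm conv}$ in the same way, using affine sets only. For either class, let
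\[
 N_m(\kappa):=\inf_{\alpha\in[0,1),\ \beta\in(0,2)}\ \frac1{1-\varrho(\alpha,\beta)},
\]
where the quotient is $\infty$ if $\varrho\geq1$. Up to a constant factor, $N_m(\kappa)$ is the asymptotic number of steps per digit, and $N_m(\kappa)/m$ is the number of sweeps. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants only.

We begin with the upper bounds.

\begin{proposition}
\label{pr:convex}
The following hold:
\begin{itemize}
\item[\emph{(a)}] If $m=2$, then $\varrho^{\rm conv}(1-\kappa^{-1/2},1)\leq1-1/(10\sqrt\kappa)$.
\item[\emph{(b)}] For every $m\geq2$, $\varrho^{\rm conv}(0,1/m)\leq1-1/(8m\kappa)$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Apply Lemma \ref{lm:fejer} with $\rho=\alpha$. Here $h=1/\eps$, $y^k=p^{k+1}$, $g^k=\alpha v^k-v^{k+1}$ and $e^k=(\alpha v^k+v^{k+1})/2$. Hence, for $k\geq2$ and $p\in\Sol$,
\[
 \eps^2\norm{u^{k+1}-p}^2+\norm{v^{k+1}}^2\leq\eps^2\norm{u^k-p}^2+\alpha^2\norm{v^k}^2.
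\]
Taking $p=P_\Sol(u^k)$ shows that $E_k:=\eps^2\dist(u^k,\Sol)^2+\norm{v^k}^2$ satisfies $E_{k+1}\leq E_k-\eps\norm{v^k}^2$.

The point $p^k$ lies in one of the two sets and $p^{k-1}$ lies in the other. So \eqref{eq:reg} gives $\dist(p^k,\Sol)\leq\sqrt\kappa\norm{v^k}$. Since $\eps\sqrt\kappa=1$, we get $\eps\dist(u^k,\Sol)\leq2\norm{v^k}$ and $E_k\leq5\norm{v^k}^2$. Thus $E_{k+1}\leq(1-\eps/5)E_k$, while $\dist(p^k,\Sol)^2\leq\kappa E_k$.

(b) Let $\gamma^2=\frac1m\sum_{j=k}^{k+m-1}\norm{g^j}^2$. Step $j$ decreases the squared distance to $\Sol$ by at least $\beta(2-\beta)\norm{g^j}^2$, so the sweep decreases it by at least $\gamma^2$. For $k\leq j<k+m$ we have $\dist(p^k,C_j)\leq\gamma+\norm{g^j}$. Hence $\dist(p^k,\Sol)^2\leq4\kappa\gamma^2$ by \eqref{eq:reg}, and $\varrho^{\rm conv}\leq(1-1/(4\kappa))^{1/(2m)}$.
\end{proof}

In the remaining proofs we often use the substitution
\begin{align}
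\label{eq:x}
 x=1-\frac1z,\qquad Q(z)=x(\eps+\alpha x).
\end{align}

\begin{proposition}
\label{pr:affine}
Let
\[
 \nu=\frac18\min\big\{m^{-2},\,(m^4\kappa)^{-1/3}\big\},\qquad \beta=\frac{\nu}{1+\nu},\qquad \eps=1-\alpha=\sqrt{\nu/\kappa}.
\]
Then $\varrho^{\rm aff}(\alpha,\beta)\leq1-\eps/5$. In particular, $N_m^{\rm aff}(\kappa)\leq15\max\{m\sqrt\kappa,\,(m\kappa)^{2/3}\}$.
\end{proposition}
\begin{proof}
After a translation and a restriction to $\Sol^\perp$, we may assume that the $C_j$ are subspaces and $\Sol=\{0\}$. Let $P_j$ be the orthogonal projector onto $C_j^\perp$. Then $\frac1m\sum_jP_j\succeq I/\kappa$, and \eqref{eq:method} gives
\begin{align}
\label{eq:implicit}
 p^{k+1}-\widehat p^{\,k}=-\nu P_kp^{k+1}.
\end{align}
A sweep is a linear map of $(p^{-1},p^0)$. Let $\lambda\neq0$ be one of its eigenvalues, and let $r=|\lambda|^{1/m}$. Since $\eps\leq1/2$, we have $(1+\eps/2)^{-1/2}\leq1-\eps/5$. It therefore suffices to derive a contradiction from
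\begin{align}
\label{eq:contra}
 r^{-2}<1+\eps/2.
\end{align}

There is a nonzero complex orbit with $p^{k+m}=\lambda p^k$. The discrete Fourier transform writes it as $p^k=\sum_{\ell=0}^{m-1}z_\ell^ka_\ell$, where the $z_\ell$ are the $m$th roots of $\lambda$. Number them so that $|\arg z_\ell|\geq\pi/m$ for $\ell\neq0$. Put $Q_\ell=Q(z_\ell)$ and $x_\ell=1-1/z_\ell$.

By \eqref{eq:contra}, $\mu:=\eps+\alpha(1-r^{-2})>\eps/2$. Since $2\re x_\ell=1-r^{-2}+|x_\ell|^2$, we have $\eps+2\alpha\re x_\ell=\mu+\alpha|x_\ell|^2>0$. This implies $|\eps+\alpha x_\ell|\geq\alpha|x_\ell|$. As $\alpha\geq1/2$, \eqref{eq:x} yields
\begin{align}
\label{eq:Ql}
 |Q_\ell|\geq\tfrac12|x_\ell|^2,\qquad \im Q_\ell=(\mu+\alpha|x_\ell|^2)\im x_\ell.
\end{align}
For $\ell\neq0$ we have $|x_\ell|\geq\sin(\pi/m)\geq2/m$, and so
\begin{align}
\label{eq:fast}
 \frac1{|Q_\ell|}\leq\frac{m^2}2\leq\frac1{16\nu},\qquad \frac{|\im Q_\ell|}{|Q_\ell|^2}\leq\frac{\mu m^3}2+2m.
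\end{align}

The left side of \eqref{eq:implicit} is $d^k:=\sum_\ell z_\ell^{k+1}Q_\ell a_\ell$, and \eqref{eq:implicit} gives $-\nu\inner{d^k}{p^{k+1}}=\norm{d^k}^2$. Averaging over a sweep with weights $r^{-2(k+1)}$, we find
\[
 -\nu\sum_\ell Q_\ell\norm{a_\ell}^2=\sum_\ell|Q_\ell|^2\norm{a_\ell}^2.
\]
If the right side were zero, we would have $p^k=z_0^ka_0$ and $P_ja_0=0$ for all $j$, so the orbit would vanish. We may thus normalize the right side to be $1$. With $\sigma:=-Q_0$, the bounds \eqref{eq:fast} give
\begin{align}
\label{eq:sigma}
 \nu\sigma\norm{a_0}^2=1+\eta,\qquad|\eta|\leq\frac1{16},\qquad|\im\eta|\leq\nu\Big(\frac{\mu m^3}2+2m\Big).
\end{align}

Next we use regularity. By \eqref{eq:implicit}, the root mean square of $r^{-(k+1)}P_kp^{k+1}$ over a sweep is $1/\nu$. By \eqref{eq:fast}, the terms with $\ell\neq0$ contribute at most $1/(16\nu)$ to it. Hence $\norm{a_0}/\sqrt\kappa\leq17/(16\nu)$. Together with \eqref{eq:sigma} and $|\sigma|^2\norm{a_0}^2\leq1$, this gives
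\[
 \re\sigma\geq\frac{15}{16}\Big(\frac{16}{17}\Big)^2\frac\nu\kappa\geq\frac34\eps^2,\qquad |\sigma|\leq\frac{16}{15}\nu.
\]

Write $x_0=a+ib$. By \eqref{eq:contra}, $a>-\eps/4$, and so $\re\sigma=\alpha b^2-\alpha a^2-\eps a\leq b^2+\eps^2/4$. It follows that $0<\re\sigma\leq\frac32b^2$. Also $b^2\leq2|\sigma|\leq m^{-2}$ by \eqref{eq:Ql}. Now \eqref{eq:Ql} and \eqref{eq:sigma} yield
\[
 |b|\Big(\mu+\frac{b^2}2\Big)\leq|\im\sigma|\leq\frac{16}{15}|\im\eta|\re\sigma\leq\frac85\nu b^2\Big(\frac{\mu m^3}2+2m\Big).
\]
Dividing by $|b|$ and using $\nu m^3|b|\leq1/8$, we obtain
\[
 0.9\,\mu\leq3.2\,\nu m|b|-b^2/2\leq5.12\,\nu^2m^2.
\]
Thus $\eps<2\mu<12\nu^2m^2$. But the choice of $\nu$ gives $\eps\geq8^{3/2}\nu^2m^2$, a contradiction.
\end{proof}

We turn to the lower bounds. They rely mostly on one family of test problems. Let $\theta:=2\pi/m$ and $\zeta:=e^{-i\theta}$.

\begin{lemma}
\label{lm:test}
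For $w\in(0,1)$, let $C_j\subset\C^2\simeq\R^4$ be the Hermitian orthogonal complement of $n_j=(\sqrt w,\sqrt{1-w}\,\zeta^j)$. This problem has $\Sol=\{0\}$ and is $\max\{1/w,1/(1-w)\}$-regular. If $z,\zeta z\notin\{0,\alpha,1\}$ and
\begin{align}
\label{eq:char}
 wG(z)+(1-w)G(\zeta z)=0,
\end{align}
then there is an orbit with $\norm{p^k}=a|z|^k$ for some $a>0$.
\end{lemma}
\begin{proof}
The average of the projectors $n_jn_j^*$ is $\operatorname{diag}(w,1-w)$, which gives regularity. Apply Lemma \ref{lm:G}(a) to each coordinate of $g^k=z^kn_k$. The Hermitian product of the resulting $y^k$ with $n_k$ is $z^k$ times the left side of \eqref{eq:char}. So $y^k\in C_k$ and $g^k\perp C_k$.
\end{proof}

By Theorem \ref{th:second}, only parameters with $\beta<\beta_m(\alpha)$ matter. For these, \eqref{eq:sB} and $s(\omega)\leq\omega^2$ give $\beta\leq(\eps^2+\pi^2/m^2)/\alpha^2$. Hence, by Remark (i) after Theorem \ref{th:second},
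\begin{align}
\label{eq:smallbeta}
 m\geq3,\quad\eps\leq\frac1{100m}\qquad\Longrightarrow\qquad\beta\leq\frac{10}{m^2},\quad\beta<1.
\end{align}
The next lemma shows that a fast rate requires $\eps$ to be small relative to $\beta$.

\begin{lemma}
\label{lm:slow}
Let $m\geq3$ and $\beta<\beta_m(\alpha)$, and let $\kappa$ exceed a suitable absolute constant. Then
\begin{align}
\label{eq:slow}
 1-\varrho^{\rm aff}(\alpha,\beta)\lesssim\min\Big\{\sqrt{\frac\beta\kappa},\ \frac\beta{\eps\kappa}\Big\}.
\end{align}
If $\eps>1/(100m)$, then also $1-\varrho^{\rm aff}(\alpha,\beta)\lesssim1/(m\kappa)$.
\end{lemma}
\begin{proof}
We first show that $|G(\zeta)|\gtrsim1$. If $\eps>1/(100m)$, then \eqref{eq:Gcircle} gives
\[
 \frac{|\im(G(\zeta)+1)|}{\re(G(\zeta)+1)}=\frac{\eps+s(\theta)}{\eps+2\alpha^2+s(\theta)}\cot\frac\pi m\geq\frac\eps3\cot\frac\pi m\gtrsim1,
\]
so $G(\zeta)+1$ is bounded away from $1$. If $\eps\leq1/(100m)$, let $s_m=s(\pi/m)$. Then $\eps^2\leq s_m\leq1$ and $s(\theta)\geq3s_m$. Since $B$ increases with $s$,
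\[
 \frac{\beta_m(\alpha)}{B(\theta)}\leq\frac{\eps^2+s_m}{\eps^2+3s_m}\cdot\frac{\eps+2\alpha^2+3s_m}{\eps+2\alpha^2+s_m}\leq\frac12\cdot\frac95.
\]
In this case $\re G(\zeta)\leq-1/10$.

Let $\Lambda=\beta/|Q(\zeta)|$. As $|G(\zeta)|\geq\Lambda-1$, we conclude that $|G(\zeta)|\gtrsim1+\Lambda$. Note also that $|\zeta-1|\asymp1/m$ and $|\zeta-\alpha|\asymp\eps+1/m$.

Take $w=1/\kappa$. By \eqref{eq:x}, equation \eqref{eq:char} becomes
\begin{align}
\label{eq:rouche}
 x(\eps+\alpha x)=\frac{\beta w}{E(x)},\qquad E(x):=w(\beta-1)+(1-w)G\Big(\frac\zeta{1-x}\Big).
\end{align}
For small $m|x|$ we have $Q(\zeta/(1-x))=Q(\zeta)(1+O(m|x|))$, and hence
\[
 E(x)=G(\zeta)+O\big((1+\Lambda)(w+m|x|)\big).
\]
So there are absolute constants $c_1,M_1>0$ such that, for large $\kappa$, the function $E$ is analytic and nonzero on $|x|\leq c_1/m$ and satisfies there
\[
 \Big|\frac{\beta w}{E(x)}\Big|\leq\eta:=\frac{M_1}\kappa\min\{\beta,|Q(\zeta)|\}.
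\]

Let $R=2\eta/\eps$ if $\eps\geq4\sqrt\eta$, and $R=10\sqrt\eta$ otherwise. In the second case $\alpha\geq1/2$, because $\eta$ is small. In both cases $|x(\eps+\alpha x)|>\eta$ on $|x|=R$, and $R\leq40\min\{\sqrt\eta,\eta/\eps\}$.

If $\eps>1/(100m)$, then $|Q(\zeta)|\lesssim\eps/m$, so $R\lesssim1/(m\kappa)$. Otherwise $R\lesssim1/(m\sqrt\kappa)$ by \eqref{eq:smallbeta}. Thus $R\leq c_1/m$ for large $\kappa$, and Rouch\'e's theorem gives a solution of \eqref{eq:rouche} with $|x|<R$. It has $Q(z)\neq0$ and $|z|\geq1-R$. Lemma \ref{lm:test} now yields $1-\varrho^{\rm aff}\leq R$, which proves both claims.
\end{proof}

On the other hand, convergence is lost when $\eps$ is too small. This happens at the scale $m\beta$ for convex sets and at the scale $(m\beta)^2$ for affine sets, which explains the two exponents $1$ and $2/3$.

\begin{lemma}
\label{lm:noconv}
Let $m\geq3$, $\beta<\beta_m(\alpha)$ and $\eps\leq1/(100m)$. Then the following hold:
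\begin{itemize}
\item[\emph{(a)}] If $\eps\leq m\beta/2400$, then some $20$-regular problem in $\R^2$ has a periodic orbit lying outside $\Sol$.
\item[\emph{(b)}] If $\eps\leq(m\beta/40)^2$, then some $M_2/(m^2\beta)$-regular affine problem in $\R^4$ has an orbit at constant positive distance from $\Sol$. Here $M_2$ is an absolute constant.
\end{itemize}
\end{lemma}
\begin{proof}
For $\omega\in(0,\pi)$, let $J(\omega)=\im G(e^{i\omega})>0$ and $\phi(\omega)=\re G(e^{i\omega})/J(\omega)$. By \eqref{eq:Gcircle}, $s\leq\omega^2$ and $\cot(\omega/2)\leq2/\omega$, we have
\begin{align}
\label{eq:phase}
 \phi(\omega)=\frac{\eps+2\alpha^2+s-2(\eps^2+s)/\beta}{(\eps+s)\cot(\omega/2)}
 \geq\frac1{1.05\,(\omega+\eps/\omega)}\qquad\text{if }\ \eps^2+\omega^2\leq\frac\beta{50}.
\end{align}

(a) Let $n=\lceil20\pi/(m\sqrt\beta)\rceil$ and $\omega=2\pi/(mn)$. By \eqref{eq:smallbeta}, $n\geq20$ and $\beta/120\leq\omega^2\leq\beta/100$. Hence $\eps\leq m\omega^2/20$ and $\eps^2\leq\beta/100$. Since $m\geq3$, \eqref{eq:phase} gives
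\begin{align}
\label{eq:angle}
 0<\arg G(e^{i\omega})\leq1.05\Big(1+\frac m{20}\Big)\omega\leq\psi:=\frac5{12}m\omega.
\end{align}
Consider the sequences of Lemma \ref{lm:G}(a) with $z=e^{i\omega}$. The points $y^k$ lie on the circle of radius $R=|G(z)|$ centered at $0$. Let $D$ be the concentric closed disc of radius $r=R\cos\psi\geq R/2$, and define
\[
 C_j=\operatorname{conv}\big(D\cup\{y^k\mid k\equiv j \ (\mathrm{mod}\ m)\}\big).
\]
The vertices of $C_j$ are spaced by the angle $m\omega>2\psi$. By \eqref{eq:angle}, the angle between $g^k$ and $y^k$ is at most $\psi$. So $y^k$ maximizes $\inner{g^k}{\cdot}$ over $C_k$, that is, $y^k=P_{C_k}(\widehat p^{\,k})$. The sequences thus form a periodic orbit. It lies outside $\Sol$, because $|p^{k+1}|=|y^k+(1-\beta)g^k|>R$.

It remains to check \eqref{eq:reg} for $p\notin D$. Suppose first that $m\geq6$. Modulo $m\omega$, the vertex angles of the $m$ sets are $m$ equally spaced points. Therefore at least $\lfloor m/6\rfloor\geq m/12$ of the sets have all their vertices at angle at least $\psi$ from $p$. Each of these sets lies in $\{q\mid\inner qp\leq r|p|\}$, so it satisfies $\dist(p,C_j)\geq|p|-r\geq\dist(p,\Sol)$. This gives $12$-regularity.

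For $m\leq5$, let $d=\max_j\dist(p,C_j)$. Since $D\subset C_j$, convexity gives $\frac r{r+d}\,p\in C_j$ for all $j$. As $|p|\leq2r+d$, we get $\dist(p,\Sol)\leq2d$. The problem is then $4m$-regular.

(b) Let $\omega_1=m\beta/40$. By \eqref{eq:smallbeta}, $\omega_1<\pi/m$ and $\eps\leq\omega_1^2\leq\beta/160$. So \eqref{eq:phase} gives $\phi(\omega_1)\geq19/(m\beta)$. From $\re G\geq-1$ and $J(\omega)\geq\frac\beta2\cot\frac\omega2$ we also have
\[
 \phi(\theta-\omega_1)\geq-\frac2\beta\tan\frac\pi m\geq-\frac{11}{m\beta}.
\]
Thus $\phi(\omega)+\phi(\theta-\omega)$ is positive at $\omega=\omega_1$. It is negative at $\omega=\pi/m$, because $\beta<B(\pi/m)$. Let $\omega$ be a zero between these points, and define $w\in(0,1)$ by
\[
 wJ(\omega)=(1-w)J(\theta-\omega).
\]
Then $z=e^{i\omega}$ solves \eqref{eq:char}, since $G(\zeta z)$ is the conjugate of $G(e^{i(\theta-\omega)})$.

For $t\in[\omega_1,\theta]$ we have $\eps\lesssim s(t)$, so $J(t)\asymp\beta/t$. Hence $w/(1-w)\asymp m\omega$ and $\min\{w,1-w\}\gtrsim m\omega_1\asymp m^2\beta$. The claim follows from Lemma \ref{lm:test}.
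\end{proof}

\begin{theorem}[Best linear rates of Algorithm \ref{alg}]
\label{th:rates}
There is an absolute constant $\kappa_0$ such that, for all $\kappa\geq\kappa_0$, the following hold:
\begin{itemize}
\item[\emph{(a)}] $N_2^{\rm aff}(\kappa)\asymp N_2^{\rm conv}(\kappa)\asymp\sqrt\kappa$.
\item[\emph{(b)}] For $m\geq3$, $N_m^{\rm aff}(\kappa)\asymp m\sqrt\kappa+(m\kappa)^{2/3}$.
\item[\emph{(c)}] For $m\geq3$, $N_m^{\rm conv}(\kappa)\asymp m\kappa$, and this order is attained with $\alpha=0$.
\item[\emph{(d)}] For $m\geq3$, every pair $(\alpha,\beta)$ satisfying \eqref{eq:old} has $1-\varrho^{\rm aff}(\alpha,\beta)\lesssim1/(m\kappa)$.
\end{itemize}
\end{theorem}
\begin{proof}
The upper bounds on $N_m$ are Propositions \ref{pr:convex} and \ref{pr:affine}. For the lower bounds, fix $(\alpha,\beta)$ and take $\kappa_0\geq20$.

(a) For $m=2$, clearing denominators in \eqref{eq:char} gives the monic quartic
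\[
 z^4\big[(1-\beta)Q(z)Q(-z)+\beta wQ(-z)+\beta(1-w)Q(z)\big].
\]
Its coefficients are affine in $w$. By Newton's identities, the sum $T_k(w)$ of the $k$th powers of its roots is a real polynomial of degree at most $k$.

Since $Q(z)$ and $Q(-z)$ have no common zero, every nonzero root satisfies the hypotheses of Lemma \ref{lm:test} when $0<w<1$. Hence $|T_k(w)|\leq4(\varrho^{\rm aff})^k$ on $[1/\kappa,1/2]$. For $w=0$, the point $z=1$ is a root. So the series $\sum_kT_k(0)t^k$ represents a function with a pole at $t=1$, and $\limsup_k|T_k(0)|^{1/k}\geq1$. Lemma \ref{lm:cheb} now gives
\[
 \varrho^{\rm aff}\geq\frac{1-\sqrt{2/\kappa}}{1+\sqrt{2/\kappa}}\geq1-\sqrt{8/\kappa}.
\]

For the other items, let $m\geq3$. If $\beta\geq\beta_m(\alpha)$, then $\varrho^{\rm aff}\geq1$ by Theorem \ref{th:second}. If $\beta<\beta_m(\alpha)$ and $\eps>1/(100m)$, then $1-\varrho^{\rm aff}\lesssim1/(m\kappa)$ by Lemma \ref{lm:slow}. Either conclusion suffices for (b), (c) and (d). We may therefore assume the hypotheses of Lemma \ref{lm:noconv}.

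(b) From \eqref{eq:smallbeta} and \eqref{eq:slow} we get $1-\varrho^{\rm aff}\lesssim1/(m\sqrt\kappa)$. It remains to show that $1-\varrho^{\rm aff}\lesssim(m\kappa)^{-2/3}$. If $\eps>(m\beta/40)^2$, then \eqref{eq:slow} gives
\[
 1-\varrho^{\rm aff}\lesssim\Big(\sqrt{\frac\beta\kappa}\Big)^{2/3}\Big(\frac\beta{\eps\kappa}\Big)^{1/3}
 =\Big(\frac{\beta^2}{\eps\kappa^2}\Big)^{1/3}\lesssim(m\kappa)^{-2/3}.
\]
Suppose instead that $\eps\leq(m\beta/40)^2$. If $\kappa\geq M_2/(m^2\beta)$, then $\varrho^{\rm aff}\geq1$ by Lemma \ref{lm:noconv}(b). Otherwise $\beta\lesssim1/(m^2\kappa)$, and \eqref{eq:slow} gives $1-\varrho^{\rm aff}\lesssim1/(m\kappa)$.

(c) If $\eps\leq m\beta/2400$, then $\varrho^{\rm conv}\geq1$ by Lemma \ref{lm:noconv}(a). Otherwise $\beta/\eps\lesssim1/m$, and \eqref{eq:slow} gives $1-\varrho^{\rm conv}\lesssim1/(m\kappa)$.

(d) For $\eps\leq1/(100m)$, condition \eqref{eq:old} implies $\beta\leq2\eps^2$. So again $\beta/\eps\lesssim1/m$, and \eqref{eq:slow} applies.
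\end{proof}

\noindent{\bf Remarks.}
\begin{itemize}
\item[(i)] For $m\geq3$, the convex lower bound holds even though the parameters may depend on $m$ and $\kappa$. Dimension $4$ suffices for all the lower bounds, while the upper bounds do not depend on the dimension.
\item[(ii)] Theorem \ref{th:rates} concerns asymptotic rates, constant parameters and arbitrary starting pairs. It does not rule out acceleration by varying parameters or by restarts.
\end{itemize}

\appendix
\section{Auxiliary results}

The first lemma supplies the multiplier used in Theorem \ref{th:first}. The value of $\rho$ is chosen so that the two sides of \eqref{eq:trig} are tangent at $\omega=\pi/m$.

\begin{lemma}
\label{lm:trig}
Assume \eqref{eq:H}. Let $c_m=\cos(\pi/m)$, $s_m=s(\pi/m)$ and $K=2\alpha^2(1+\alpha)/(\eps^2+s_m)$. Then there is $\rho\in[0,1)$ such that, for all $\omega\in(0,\pi]$,
\begin{align}
\label{eq:trig}
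 K(\cos\omega-c_m)(1-\rho\cos m\omega)\leq\rho(\eps+s)\cot(\omega/2)\sin m\omega.
\end{align}
\end{lemma}
\begin{proof}
If $\alpha=0$, take $\rho=0$. So let $\alpha>0$, and write $c=\cos\omega$.

For $m=2$, take $\rho=\alpha^2$. Here $K=2\alpha^2(1+\alpha)/(1+\alpha^2)$ and $\cot(\omega/2)\sin2\omega=2c(1+c)$. The right side of \eqref{eq:trig} minus its left side equals
\[
 2\alpha^2\eps c^2\Big(1-\frac{2\alpha c}{1+\alpha^2}\Big)\geq0.
\]

For $m\geq3$, define $\rho$ by
\[
 \frac\rho{1+\rho}=\tau:=\frac{K(1-c_m)}{m(\eps+s_m)}=\frac{\alpha(1+\alpha)s_m}{m(\eps^2+s_m)(\eps+s_m)}.
\]
By \eqref{eq:H}, $\tau\leq\alpha(1+\alpha)/(m\eps(1+\eps))\leq1/3$, and so $\rho\leq1/2$. Condition \eqref{eq:H} also gives $\alpha/\eps\leq m/3$, as one sees by treating $\alpha\leq\eps$ and $\alpha>\eps$ separately. Moreover, $2m(1-c_m)\leq3$: equality holds for $m=3$, and the left side is at most $\pi^2/m$ for $m\geq4$. Hence
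\begin{align}
\label{eq:sm}
 s_m\leq\eps.
\end{align}
By continuity, it suffices to treat the following two ranges of $\omega$.

\emph{The range $0<\omega<\pi/m$.} Since $1-\rho\cos m\omega\leq1+\rho$, it is enough to show that
\[
 W(c):=\frac{(\eps+s)(1+c)}{c-c_m}\cdot\frac{\sin m\omega}{\sin\omega}\geq\frac K\tau=\frac{m(\eps+s_m)}{1-c_m}.
\]
We have $\sin m\omega/\sin\omega=2^{m-1}\prod_{j=1}^{m-1}(c-\cos(j\pi/m))$. Thus $W$ is a product of affine functions of $c$ that are positive on $[c_m,1]$. It is log-concave there, so its minimum is attained at an endpoint. The endpoint values are
\[
 W(c_m)=\frac{m(\eps+s_m)}{1-c_m},\qquad W(1)=\frac{2m\eps}{1-c_m},
\]
and the claim follows from \eqref{eq:sm}.

\emph{The range $\pi/m<\omega<\pi$.} With $t=m\omega-\pi$, inequality \eqref{eq:trig} reads
\begin{align}
\label{eq:trig2}
 \frac{\rho\sin t}{1+\rho\cos t}\leq K\,\frac{c_m-c}{\sin\omega}\cdot\frac{1-c}{\eps+s}.
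\end{align}
The function $t-3\sin t/(2+\cos t)$ vanishes at $0$ and has derivative $(1-\cos t)^2/(2+\cos t)^2$. Since $\tau\leq1/3$, it follows that
\[
 \frac{\sin t}t\leq\frac{2+\cos t}3\leq1-\tau(1-\cos t)=\frac{1+\rho\cos t}{1+\rho}.
\]
So the left side of \eqref{eq:trig2} is at most $\tau t$.

Let $q=\sin(\omega/2)/\sin(\pi/(2m))\geq1$. Then $1-c=q^2(1-c_m)$, $s=q^2s_m$ and $\sin(\pi/m)\geq q^{-1}\sin\omega$. Concavity of the sine on $[\pi/m,\omega]$ and \eqref{eq:sm} give, respectively,
\[
 \frac{c_m-c}{\sin\omega}\geq\frac t{2m}\Big(1+\frac1q\Big),\qquad
 \frac{1-c}{\eps+s}\geq\frac{2q^2}{1+q^2}\cdot\frac{1-c_m}{\eps+s_m}.
\]
Hence the right side of \eqref{eq:trig2} is at least $\tau t\,(q^2+q)/(q^2+1)\geq\tau t$.
\end{proof}

\begin{lemma}[Opial \cite{Opial}]
\label{lm:opial}
Let $\Sol\subset\HH$ be nonempty. Suppose that $\{\norm{u^k-p}\}$ converges for each $p\in\Sol$ and that all weak cluster points of $\{u^k\}$ lie in $\Sol$. Then $\{u^k\}$ has a weak limit in $\Sol$.
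\end{lemma}

\begin{lemma}[Chebyshev's growth estimate; see \cite{Rivlin}]
\label{lm:cheb}
Let $0<a<b$, and let $T$ be a real polynomial of degree at most $k$. Then
\[
 |T(0)|\leq\Big(\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\Big)^k\max_{[a,b]}|T|.
\]
\end{lemma}

\end{document}
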